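# Exact Gain of the Mapping Matrix in the CR-LS(k) Method for Curve Fitting with Random Fit Points

Claude

*Autonomous unpublished manuscript*

The CR-LS(k) method ($k\ge1$) is analyzed in exact arithmetic on the curve fitting problem of Zhang and Oyanagi, with random fit points, bounded data and a random initial approximation. The number of iterations is determined, including its leading constant, as the number $N$ of nodes tends to infinity and the required number of digits tends to infinity no faster than a power of $\log N$. For a fixed smoothing parameter $\alpha\le1/4$, their mapping matrix is proved to gain the factor $2/\sqrt{1+16\alpha^2}$ over the conjugate gradient method. In the same limit, no diagonal scaling given by a fixed, reflection-symmetric local rule gains more.

## 1. Introduction

Zhang and Oyanagi [1] extended Orthomin(k) to the problem of minimizing $\|b-Ax\|$ by introducing a mapping matrix $B$, which was later adopted for GMRES [2]. They tested the resulting CR-LS(k) method on curve fitting over $N$ nodes, where

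$$A=\begin{bmatrix}E\\ \alpha\Delta\end{bmatrix}. \tag{1}$$

Here $E$ selects the nodes that carry an observation (the fit points), $\Delta$ is the $(N-2)\times N$ second difference matrix, and $\alpha>0$. They compared

$$B_0=A^T\quad\text{and}\quad B_1=\mathrm{diag}(A^TA)^{-1}A^T, \tag{2}$$

the first of which gives the conjugate gradient (CG) method for the normal equation. The ratio of their iteration counts levels off just below 2 as $\alpha$ decreases.

In the present paper we ask how much $B_1$ gains when the fit points are scattered at random, and whether another diagonal scaling gains more. We let $N\to\infty$ and let the tolerance $\varepsilon\to0$, with $\log(1/\varepsilon)$ bounded by a power of $\log N$. For $k\ge1$, bounded data and a random initial approximation, we prove that the ratio of the iteration counts tends in probability to

$$g(\alpha)=\begin{cases}2/\sqrt{1+16\alpha^2},&\alpha\le1/4,\\ \sqrt{1+16\alpha^2}/(4\alpha),&\alpha\ge1/4,\end{cases} \tag{3}$$

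for every fixed density of fit points in $(0,1)$. We also find the counts themselves, and show that $B_1$ is asymptotically optimal among the local diagonal scalings defined in Section 2.

Van der Sluis [3] showed that such a scaling nearly minimizes the condition number. In our problem, however, the condition numbers diverge with $N$, and their ratio suggests a gain of order $1/\alpha$. Finer analyses of CG treat a number of iterations proportional to the dimension [4], Wishart matrices [5], and spectra that obey a power law at the origin [6, 7]. Here the small eigenvalues come from rare long gaps between fit points, and form what is called a Lifshitz tail. Its exponent for difference operators of higher order is given in [8], and sharper estimates for second order are given in [9]. For smooth exponential weights, the associated polynomial extremal problem is well understood [10, 11].

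Since the gain is a constant factor, we need upper and lower bounds with the same constant, and the tail alone does not supply the lower bound. The residual polynomial has about as many zeros near the origin as there are relevant gap lengths, so it could exploit any clustering of the eigenvalues by gap length. The main step of our proof excludes this. It shows that a few fit points placed beside a long gap can tune the eigenvalue to any prescribed small value, with exponential accuracy.

In the next section, we describe the method and the model. In Section 3, we study the eigenvalues. In Section 4, we determine the rate of convergence. In Section 5, we compare mapping matrices, and in Section 6 we set the result beside the tables of [1]. Section 7 concludes the paper.

## 2. CR-LS(k) Methods for Curve Fitting

With $r_i=b-Ax_i$ and $p_0=Br_0$, the CR-LS(k) method is

$$x_{i+1}=x_i+\frac{(r_i,Ap_i)}{(Ap_i,Ap_i)}p_i,\qquad p_{i+1}=Br_{i+1}-\sum_{l=\max(0,i-k+1)}^{i}\frac{(ABr_{i+1},Ap_l)}{(Ap_l,Ap_l)}p_l. \tag{4}$$

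Let $v_j=1$ if node $j$ is a fit point and $v_j=0$ otherwise. Throughout the paper we assume the following.

(a) The arithmetic is exact, $k\ge1$, and $\alpha>0$ is fixed.

(b) The $v_j$ are independent, and $v_j=1$ with a fixed probability $\rho\in(0,1)$.

(c) The entries of $b$ are bounded by a fixed constant. They may depend on $E$.

(d) The entries of $x_0$ are independent and uniform on $[0,1]$, and $x_0$ is independent of $(E,b)$.

"With high probability" means with probability tending to 1 as $N\to\infty$. The letter $C$ denotes positive constants independent of $N$ and $i$. With high probability there are at least two fit points, so that the solution $\bar x$ is unique. We put $\bar r=b-A\bar x$ and

$$\eta=\alpha^{-2},\qquad V=\mathrm{diag}(v_j),\qquad K=\alpha^{-2}A^TA=\Delta^T\Delta+\eta V.$$

We call $B$ *local* if it is a positive multiple of $W^{-1}A^T$, where $W$ is diagonal with entries

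$$W_j=w(v_{j-d},\dots,v_{j+d}),\qquad d<j\le N-d. \tag{5}$$

Here $d$ and the positive function $w$ are independent of $N$, and $w$ is unchanged when the order of its arguments is reversed. The other $2d$ entries may depend on $E$ and lie between fixed positive constants. We normalize $w(0,\dots,0)=1$. Both matrices in Eq. (2) are local, with $W=I$ and $W=\mathrm{diag}(K)/6$ respectively.

For a local $B$, algorithm (4) is the CG method for $K$ with preconditioner $W$. With $H=W^{-1/2}KW^{-1/2}$ and $e=W^{1/2}(\bar x-x_0)$, we therefore have

$$\varepsilon_i^2\equiv\frac{\|r_i-\bar r\|^2}{N}=\frac{\alpha^2}{N}\min_{\deg P\le i,\ P(0)=1}(e,HP(H)^2e). \tag{6}$$

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $H$. Since $0\le\Delta^T\Delta\le16I$, for $B_0$ they lie in

$$\Sigma_0=[0,16]\cup[\eta,16+\eta]. \tag{7}$$

For $B_1$, the matrix $W$ equals $I+\eta V/6$ except in four entries, where it is smaller. Hence at most four eigenvalues exceed 16. None exceeds 18, because each row of $A$ has at most three nonzero entries.

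Let $\beta=4.7300\ldots$ be the first positive root of $\tan(\beta/2)+\tanh(\beta/2)=0$. We use the classical inequality for a clamped beam: if $f$ and $f'$ vanish at both ends of an interval of length $\ell$, then $\int f''^2\ge(\beta/\ell)^4\int f^2$ over that interval. We put

$$\mu=-\log(1-\rho),\qquad c=\beta\mu,\qquad \gamma=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.7627\ldots \tag{8}$$

## 3. Distribution of the Eigenvalues

We first show that small eigenvalues are rare, using the bracketing and coarse graining customary in the theory of Lifshitz tails.

**Lemma 1.**

For $B_0$ and $B_1$, and for every $0<c'<c$, the quantity $N^{-1}\sum_\nu\exp(c'\lambda_\nu^{-1/4})$ is bounded in probability.

**Proof**

Since $W\le I+K/6$, we have $\lambda_\nu(H)^{-1}\le\lambda_\nu(K)^{-1}+1/6$. It thus suffices to treat $H=K$.

Call $\{2j-1,2j\}$ a pair if both nodes are fit points. The pairs divide the nodes into segments, each pair being included in both adjacent segments. For a segment $J$, let $\kappa(J)>0$ be the least eigenvalue of the form

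$$F_J(\psi)=\sum_{j\pm1\in J}(\psi_{j-1}-2\psi_j+\psi_{j+1})^2+\frac\eta2\sum_{j\in J}v_j\psi_j^2 .$$

We have $\sum_JF_J(\psi)\le(\psi,K\psi)$ and $\sum_J\|\psi|_J\|^2\ge\|\psi\|^2$. The min-max principle gives

$$\sum_\nu\exp(c'\lambda_\nu^{-1/4})\le\sum_J|J|\exp(c'\kappa(J)^{-1/4}).$$

The lengths of the two end segments are bounded in probability, and hence so are their contributions. The other segments are among the first $N$ of an independent, identically distributed sequence whose lengths have an exponential tail. By Hölder's inequality, it is enough to prove for such a segment and every $\zeta\in(0,1)$ that

$$\Pr\{\kappa(J)\le(\beta/\ell)^4\}\le C\exp(-(1-\zeta)\mu\ell). \tag{9}$$

Choose $M$ so that $\Pr\{|J|>M\ell\}\le C\exp(-\mu\ell)$. Let $J$ start at node 1, and divide the nodes into blocks of length $\lceil\ell/R\rceil$. Call a block empty if it contains no fit point. We claim that, for some integer $R$ and all $\ell\ge R^2$, the conditions $|J|\le M\ell$ and $\kappa(J)\le(\beta/\ell)^4$ force the empty blocks in $J$ to have total length at least $(1-\zeta)\ell$. There are at most $2^{MR}$ possible sets of blocks, so the claim implies Eq. (9).

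Suppose that the claim fails for every $R$. For each $R$ take a counterexample, with a vector $\psi$ such that $\|\psi\|^2=\ell$ and $F_J(\psi)\le\beta^4\ell^{-3}$. At fit points $\psi_j=O(\ell^{-3/2})$. Since $J$ begins and ends with a pair, the extension of $\psi$ by zero has $\sum_j(\Delta\psi)_j^2=O(\ell^{-3})$.

Put $f_R(s)=\sum_j\psi_j\chi(\ell s-j)$, where $\chi$ is the centered quadratic B-spline. Then

$$f_R(j/\ell)=\psi_j+O(\ell^{-3/2}),\qquad f_R''(s)=\ell^2(\Delta\psi)_j\quad\text{for }|\ell s-j|<1/2 .$$

Along a subsequence, $|J|/\ell\to M'$, and $f_R$ converges to some $f$ both uniformly and weakly in the Sobolev space $H^2(\mathbb R)$. The limit vanishes outside $[0,M']$ and has $\int f^2=1$. Lower semicontinuity on compact subsets of $(0,M')$ gives $\int f''^2\le\beta^4$.

For large $R$, a given compact subset of $\{f\ne0\}$ meets only rescaled blocks that are empty and lie in $J$. Hence $\{f\ne0\}$ has measure at most $1-\zeta$. So has the open set $\{(f,f')\ne(0,0)\}$, because simple zeros are isolated. The beam inequality on each of its components gives $\int f''^2\ge\beta^4(1-\zeta)^{-4}$, a contradiction. QED.

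We next construct eigenvalues at prescribed places. A *pattern* is a finite string of values $v_j$, and its *cost* is minus the logarithm of its probability. A pattern *realizes $\lambda$ with accuracy $\xi$* if there is a vector $\psi\ne0$, supported inside it at distance greater than $d+2$ from its ends, with

$$\|(K-\lambda W)\psi\|\le\xi\|\psi\|.$$

This property does not depend on the position or the surroundings of the pattern. We shall obtain $\psi$ by truncating a solution, or an approximate solution, of

$$L\psi+\eta V\psi=\lambda W\psi \tag{10}$$

on the integers, where $L$ is the central fourth difference.

**Lemma 2.**

Let $B$ be local and $\zeta>0$. There are $\lambda_0\in(0,16)$ and $C$ such that every $\lambda\in(0,\lambda_0]$ is realized with any accuracy $\xi\le1/2$ at a cost of at most

$$(1+\zeta)c\lambda^{-1/4}+C\log(1/\xi).$$

**Proof**

Let $m>2d$ be a large integer. Here $o(1)$ denotes a quantity that becomes uniformly small when we take first $m$ large and then $\lambda$ small. With the forward difference $\partial$, define the state at node $j$ by

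$$Y=(Y_0,Y_1,Y_2,Y_3)=(\psi_j,\ m\,\partial\psi_j,\ m^2\partial^2\psi_{j-1},\ m^3\partial^3\psi_{j-2}).$$

By Eq. (10), the state $Y^+$ at node $j+1$ is given by

$$Y_3^+=Y_3+m^3(\lambda W_j-\eta v_j)Y_0,\quad Y_2^+=Y_2+\frac{Y_3^+}m,\quad Y_1^+=Y_1+\frac{Y_2^+}m,\quad Y_0^+=Y_0+\frac{Y_1}m .$$

Thus a fit point subtracts $\eta m^3Y_0$ from $Y_3$. Apart from this jump, and for bounded $\tau$, a sequence of $\lfloor\tau m\rfloor$ steps agrees up to $o(1)$ with the map that carries $(f,f',f'',f''')$ over a distance $\tau$ for a cubic $f$.

Call a plane of states *admissible* if it is a graph $(Y_2,Y_3)^T=S(Y_0,Y_1)^T$ with $\|S\|\le R$ and $z\equiv-S_{12}\in[1,2]$. The absolute constant $R\ge3$ is chosen below.

*Passage to the next fit point.* Suppose that an admissible plane arrives at a fit point. Put $u=3.5$ if $z\le1.5$ and $u=3.4$ otherwise. Put $\tau=u/z\in[1.7,3.5]$, and place the next fit point $\lfloor\tau m\rfloor$ nodes further on.

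After the jump, $(a_1,a_3)=(Y_1,Y_3)$ are coordinates on the plane, and the state is

$$(0,a_1,-za_1,a_3)+O(m^{-3})(|a_1|+|a_3|). \tag{11}$$

Up to $o(1)(|a_1|+|a_3|)$, the state $Y'$ arriving at the next fit point is therefore $(f,f',f'',f''')(\tau)$, where $f(s)=a_1(s-zs^2/2)+a_3s^3/6$. The map $(a_1,a_3)\mapsto(f(\tau),f'(\tau))$ has determinant $\tau^3(4-u)/12$, which is bounded away from zero. Hence the new plane is a graph whose matrix has norm at most an absolute constant plus $o(1)$. We take $R$ larger than this constant.

When $f(\tau)=0$, direct calculation gives

$$-\frac{f''(\tau)}{f'(\tau)}=\frac{4(u-3)}{u(4-u)}\,z .$$

This equals $8z/7$ for $z\le1.5$ and $40z/51$ for $z>1.5$, and so lies in $[8/7,12/7]$. The new plane is thus admissible. Moreover,

$$a_1=\frac{6f(\tau)/\tau-2f'(\tau)}{4-u}.$$

Together with Eq. (11), this shows that

$$|Y_0'|\le|Y_1'|/10\quad\Longrightarrow\quad|Y_1|\ge2|Y_1'|\ \text{ and }\ |Y_0|\le|Y_1|/10 . \tag{12}$$

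*The central gap.* Define $\theta,\theta'>0$ by $2-2\cos\theta=2\cosh\theta'-2=\sqrt\lambda$, so that $\theta\sim\theta'\sim\lambda^{1/4}$. The even solutions of $L\psi=\lambda\psi$ are spanned by $\phi_j=\cos\theta j$ and $\chi_j=\cosh\theta'j$. Put $h_j=\phi_j\chi_{j+1}-\phi_{j+1}\chi_j$. Then $h_0>0$, and for bounded $y=\theta j$,

$$h_j-h_{j-1}=2\sqrt\lambda\,\phi_j\chi_j,\qquad h_j/\theta=\cos y\sinh y+\sin y\cosh y+o(1).$$

The first $n>0$ with $h_n\le0$ therefore satisfies $\theta n\to\beta/2$ as $\lambda\to0$.

Put $n_0=n-\lceil2m/3\rceil$. For $n_0\le j\le n$ we have $h_{j-1}-h_j=(1+o(1))s_0$, where $s_0=2\sqrt\lambda\,|\cos(\beta/2)|\cosh(\beta/2)$. Hence $h_{n_0}=(2m/3+O(1))s_0$ for small $\lambda$. At $n_0$, the solution $\phi_{n_0}\chi-\chi_{n_0}\phi$ has the state

$$\bigl(0,\ mh_{n_0},\ -(1+o(1))m^2s_0,\ O(m^3\theta^3)\bigr),$$

which is proportional to $(0,1,-3/2,0)+o(1)$. The state of $\chi$ is proportional to $(1,0,0,0)+o(1)$. Thus the even solutions arrive at $n_0$ as an admissible plane. Placing a fit point at $n_0$ changes $W$ at no more than $d$ earlier nodes, which perturbs this plane only by $o(1)$.

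*The pattern.* Fix $m$ and $\lambda_0$ so that all these conclusions hold. Construct $n_1,\dots,n_t$ successively as above, and place fit points at $\pm n_0,\dots,\pm n_t$. By the symmetry of $w$, the even solutions in the central gap extend to even solutions of Eq. (10).

Take the one with $(Y_0,Y_1)=(0,1)$ at $n_t$. By Eq. (12), it has $|Y_1|\ge2^t$ at $n_0$. Its truncation to $|j|<n_t$ has norm at least $2^t/C$. The residual of the truncation is at most $C$, since it is determined by the state at $n_t$. The accuracy is thus $C2^{-t}$, and the cost is at most $2\mu n_0+Ct$. Finally $2\mu n_0\sim c\lambda^{-1/4}$, and we decrease $\lambda_0$ if necessary. QED.

Away from the origin a cruder cost is sufficient. From now on, let $\Sigma=\Sigma_0$ when $B=B_0$ is considered by itself, and let $\Sigma=[0,16]$ for a general local $B$. The next proof uses widely separated defects, as in Pearson's work on sparse potentials [12].

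**Lemma 3.**

Almost every $\lambda\in\Sigma$ is realized with any accuracy $\xi\le1/2$ at a cost of at most $C_\lambda\log^2(1/\xi)$.

**Proof**

If $0<\lambda<16$, put $a=\lambda$, and let a defect be an isolated 1 among zeros. If $B=B_0$ and $\eta<\lambda<16+\eta$, put $a=\lambda-\eta$, and let a defect be an isolated 0 among ones. For one defect at the origin, Eq. (10) reads $(L-a+U)\psi=0$. Here $U$ is diagonal, supported in $[-d,d]$ and affine in $a$. At $a=0$ its only nonzero entry is $U_0=\pm\eta$.

Define $\theta\in(0,\pi)$ and $\theta'>0$ by $2-2\cos\theta=2\cosh\theta'-2=\sqrt a$. A *wave* $\phi$ is a real combination of $\cos\theta j$ and $\sin\theta j$, and $|\phi|$ denotes its amplitude. A fundamental solution of $L-a$ is

$$G_j=-\frac1{2\sqrt a}\left(\frac{\exp(-\theta'|j|)}{2\sinh\theta'}+1_{j>0}\frac{\sin\theta j}{\sin\theta}\right).$$

Let $\mathbf G=(G_{j-l})_{|j|,|l|\le d}$. If $I+U\mathbf G$ is invertible, put $f=-(I+U\mathbf G)^{-1}U\phi$. Then $\phi+G*f$ solves the equation. Up to $O(\exp(-\theta'|j|))|\phi|$, it equals $\phi$ to the left of the defect, and to the right it equals the wave

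$$(M\phi)_j=\phi_j+\sum_l(G_{j-l}-G_{l-j})f_l .$$

The identity $\det(I+XY)=\det(I+YX)$ gives

$$\det M=\det(I+U\mathbf G^T)/\det(I+U\mathbf G)=1 .$$

As $a\to0$, every entry of $\mathbf G$ is $-(1+O(\theta))/(4\theta^3)$. The equation $f=-U(\phi+\mathbf Gf)$ then gives

$$f_l=4\theta^3\phi_0\,1_{l=0}+O(\theta^4|\phi|+\theta\|f\|).$$

Hence $I+U\mathbf G$ is invertible for small $a$. In the basis $(\cos\theta j,\sin\theta j)$, the matrix $M$ tends to $\left(\begin{smallmatrix}1&0\\-2&1\end{smallmatrix}\right)$. By analyticity, $M$ is defined and is not orthogonal for all but countably many $a\in(0,16)$.

Fix such an $a$ with $\theta/\pi$ irrational. For some $\kappa>1$, the map $M$ multiplies the amplitude by at least $\kappa$ on one open arc of phases, and by at most $1/\kappa$ on another. Under translation, the phase of any wave enters each arc within a bounded number of steps.

We can therefore place $2t$ defects, with spacings between $t+2d+1$ and $t+C$, so that the first $t$ amplify the wave and the last $t$ attenuate it. Normalize the middle wave to amplitude 1. Add to the first wave the terms $G*f$ of all the defects, and truncate $t$ nodes beyond the outer defects. For large $t$, the resulting vector has norm at least $1/C$, as is seen from two adjacent nodes in the middle. Its residual is $O(t\exp(-\theta't)+\kappa^{-t})$. The pattern has length $O(t^2)$. QED.

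These patterns occur often enough to be seen in the initial error.

**Lemma 4.**

Let $B$ be local and $\zeta\in(0,1)$. Suppose that at most $(\log N)^{O(1)}$ nonrandom numbers $\lambda$ are given, each realized with accuracy $\xi$ at a cost of at most $q(\lambda)\le(1-\zeta)\log N$. Let $\Pi_\lambda$ be the spectral projection of $H$ for $[\lambda-C\xi,\lambda+C\xi]$. For a suitable $C$, with high probability all of them satisfy

$$\|\Pi_\lambda e\|^2\ge\frac{N\exp(-q(\lambda))}{Cq(\lambda)} .$$

**Proof**

The pattern has length at most $Cq$. Divide the nodes into windows of its length. The number of windows that show the pattern is binomial, with mean at least $N\exp(-q)/(Cq)\ge N^{\zeta/2}$. By Chebyshev's inequality it exceeds half its mean, except with probability $O(N^{-\zeta/2})$.

The corresponding vectors $W^{1/2}\psi$ have disjoint supports, and so have their residuals. Thus $\|(H-\lambda)y\|\le C\xi\|y\|$ on their span, and $\mathrm{rank}\,\Pi_\lambda$ is at least their number.

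Now fix $E$ and $b$. The function $x_0\mapsto\|\Pi_\lambda e\|$ has Lipschitz constant at most $C$, so its variance is at most $C$ by Poincaré's inequality on the unit cube. Its mean square is at least $\mathrm{tr}(\Pi_\lambda W)/12\ge\mathrm{rank}\,\Pi_\lambda/C$. Chebyshev's inequality gives the assertion for this $\lambda$, again except with probability $O(N^{-\zeta/2})$. It remains to sum over $\lambda$. QED.

The same variance argument, applied to $\|A(\bar x-x_0)\|$, shows that $\varepsilon_0\ge1/C$ with high probability. Assumptions (c) and (d) also give $\varepsilon_0\le C$.

## 4. Convergence Properties

For $\sigma>0$ and real $i>0$, put $\delta_N=(c/\log N)^4$ and

$$\Phi_\sigma(i)=\min_{\delta\ge\delta_N}\left(\sigma i\sqrt\delta+\gamma c\,\delta^{-1/4}\right)=\min_{0<y\le\log N}\left(\frac{\sigma c^2i}{y^2}+\gamma y\right). \tag{13}$$

The minimizer is $\delta(i)=\max\{\delta_N,(\gamma c/(2\sigma i))^{4/3}\}$, and $\Phi_\sigma'(i)=\sigma\sqrt{\delta(i)}$. The second form shows that $\Phi_\sigma$ depends on $\sigma$, $c$ and $i$ only through $\sigma c^2i$, and that

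$$\Phi_\sigma(i)\ge i^{1/3}/C,\qquad s^{1/3}\Phi_\sigma(i)\le\Phi_\sigma(si)\le s\,\Phi_\sigma(i)\quad(s\ge1). \tag{14}$$

We first construct a residual polynomial. The construction discretizes the representation of a weighted equilibrium measure as an integral of unweighted ones, due to Buyarov and Rakhmanov [13].

**Lemma 5.**

Let $\Lambda,\zeta>0$ and $\sigma=4/\sqrt\Lambda$. For all large $i$ and $N$ there is a polynomial $P$ of degree at most $i$, with $P(0)=1$, such that

$$\log P(\lambda)^2\le-(1-\zeta)\Phi_\sigma(i)+c\lambda^{-1/4},\qquad\delta_N\le\lambda\le\Lambda .$$

The same holds if $c$ is replaced throughout, also in $\delta_N$ and $\Phi_\sigma$, by any positive constant.

**Proof**

Fix an integer $R$, and put $d_l=\delta(li/R)$ for $l=1,\dots,R$. Let $P_l$ be the Chebyshev polynomial of degree $n=\lfloor i/R\rfloor$ for $[d_l,\Lambda]$, normalized by $P_l(0)=1$. For $0\le\lambda<\Lambda$,

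$$\begin{aligned}\log P_l(\lambda)^2&\le\log4-4n\,\mathrm{artanh}\sqrt{\frac{d_l}\Lambda}+4n\,\mathrm{artanh}\sqrt{\frac{(d_l-\lambda)_+}{\Lambda-\lambda}}\\&=-\frac{\sigma i}R\left(\sqrt{d_l}-\sqrt{(d_l-\lambda)_+}\right)+O(1+id_1^{3/2}).\end{aligned}$$

The last term is $o(\Phi_\sigma(i))$, since $d_1\to0$ and $\sigma i\sqrt{d_1}\le R\,\Phi_\sigma(i)$. As $\delta(\cdot)$ is nonincreasing, Eq. (14) gives

$$\frac{\sigma i}R\sum_l\sqrt{d_l}\ge\Phi_\sigma(i)-\Phi_\sigma(i/R)\ge(1-R^{-1/3})\Phi_\sigma(i).$$

For $\lambda\ge\delta_N$, the substitution $\delta(\tau)=\lambda s^{-4}$ gives

$$\frac{\sigma i}R\sum_l\sqrt{(d_l-\lambda)_+}\le\sigma\int_0^\infty\!\sqrt{(\delta(\tau)-\lambda)_+}\,d\tau=\frac{3\gamma c}{2\lambda^{1/4}}\int_0^1\!\sqrt{1-s^4}\,ds=c\lambda^{-1/4}.$$

We take $R$ large and $P=P_1\cdots P_R$. QED.

We now present the main theorem. Put $\sigma_0=1/g(\alpha)$ and $\sigma_1=1$, with $g$ as in Eq. (3).

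**Theorem 1.**

Assume (a)–(d), and let $i=i(N)\to\infty$ with $i\le(\log N)^{O(1)}$.

(i) For $B=B_l$ $(l=0,1)$,

$$\frac1{\Phi_{\sigma_l}(i)}\log\frac{\|r_0-\bar r\|^2}{\|r_i-\bar r\|^2}\longrightarrow1\quad\text{in probability.} \tag{15}$$

(ii) For every local $B$ and every $\zeta>0$, the logarithm in Eq. (15) is at most $(1+\zeta)\Phi_1(i)$ with high probability.

**Proof**

Since $1/C\le\varepsilon_0\le C$ with high probability, we may replace the logarithm by $-\log\varepsilon_i^2$.

*Upper bound for the error.* Let $B$ be $B_0$ or $B_1$. The vector $f=He=\alpha^{-2}W^{-1/2}A^Tr_0$ has bounded entries. If $F$ is positive semi-definite with half-bandwidth $n$, then $|F_{jl}|\le(F_{jj}+F_{ll})/2$, and so $(f,Ff)\le C(2n+1)\,\mathrm{tr}\,F$.

Take a constant $\Lambda_*\ge\|H\|$, and apply this to the terms of

$$P(H)^2H^{-1}=\Lambda_*^{-1}\sum_{l\ge0}P(H)^2(I-H/\Lambda_*)^l,$$

whose half-bandwidths are at most $4i+2l$. For every polynomial allowed in Eq. (6), we obtain

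$$\varepsilon_i^2\le\frac{Ci}N\sum_\nu\lambda_\nu^{-2}P(\lambda_\nu)^2. \tag{16}$$

Fix $0<c'<c''<c$. Lemma 1, applied with $c''$, shows that with high probability

$$\sum_\nu\lambda_\nu^{-2}\exp(c'\lambda_\nu^{-1/4})\le iN,\qquad c'\lambda_1^{-1/4}\le\frac{c'}{c''}\log(iN). \tag{17}$$

We use Lemma 5 with $c'$ in place of $c$. Since $\log i=o(\log N)$, Eq. (17) places $\lambda_1$ above the lower end of the range in that lemma.

For $B_1$, take $\Lambda=16$ and degree $i-4$, and multiply the polynomial by $1-\lambda/\lambda_\nu$ for each $\lambda_\nu>16$. For $B_0$ with $\eta\le16$, take $\Lambda=16+\eta$. In both cases $4/\sqrt\Lambda=\sigma_l$.

For $B_0$ with $\eta>16$, take $\eta'$ slightly larger than $\eta$, and use the classical quadratic substitution for two intervals,

$$T(\lambda)=\lambda\left(1-\frac\lambda{16+\eta'}\right). \tag{18}$$

It maps $\Sigma_0$ into $[0,\Lambda]$, where $\Lambda=T(\eta)$, and it satisfies $T(\lambda)^{-1/4}\le\lambda^{-1/4}+C$ on $\Sigma_0\setminus\{0\}$. By Eq. (17), all the $T(\lambda_\nu)$ lie in the range of Lemma 5. We compose its polynomial of degree $\lfloor i/2\rfloor$ with $T$. This amounts to taking $\sigma=2/\sqrt\Lambda$, which tends to $\sqrt{1+16\alpha^2}/2=\sigma_0$ as $\eta'\to\eta$.

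Let $c'$ be close to $c$, and $\eta'$ close to $\eta$. Then Eqs. (14), (16) and (17) give, for any $\zeta>0$ and with high probability,

$$\varepsilon_i^2\le Ci^2\exp(-(1-\zeta)\Phi_{\sigma_l}(i)).$$

The factor $Ci^2$ is negligible by Eq. (14).

*Lower bound for the error.* Let $(\Sigma,\sigma)=(\Sigma_0,\sigma_0)$ for $B_0$, and $(\Sigma,\sigma)=([0,16],1)$ for a general local $B$. Fix $\zeta>0$, take $\lambda_0$ from Lemma 2, and put

$$\delta=(1+2\zeta)^4\delta(i),\qquad\xi=i^{-10},\qquad q(\lambda)=(1+\zeta)c\lambda^{-1/4}+\log^3i .$$

Note that $\delta\to0$ and $\delta\ge i^{-4/3}/C$.

Let $Z$ consist of $[\delta,\lambda_0]$ and of those $\lambda\in\Sigma\cap[\lambda_0,\infty)$ that are realized with accuracy $\xi$ at a cost of at most $\log^3i$. This set is closed, and the measure of $\Sigma\setminus Z$ tends to zero by Lemma 3. By Lemma 2, for large $N$ every $\lambda\in Z$ is realized with accuracy $\xi$ at a cost of at most

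$$q(\lambda)\le\left(\frac{1+\zeta}{1+2\zeta}+o(1)\right)\log N .$$

Apply Lemma 4 to the largest point of $Z$ in each interval $[l\xi,(l+1)\xi]$ that meets $Z$. Let $P$ attain the minimum in Eq. (6). With high probability, every $\lambda\in Z$ then lies within $C\xi$ of an eigenvalue $\lambda'$ for which

$$P(\lambda')^2\le\varepsilon_i^2\exp(q(\lambda)+C\log i).$$

Let $X$ be the set of real points within $i^{-8}$ of a zero of $P$. Its measure is at most $2i^{-7}$. For $\lambda\in Z\setminus X$, factorization of $P$ gives $|P(\lambda)|\le(1+Ci^{-2})^i|P(\lambda')|$. In particular $\varepsilon_i>0$, and the function $u=\log(|P|^2/\varepsilon_i^2)$ satisfies

$$u(\lambda)\le(1+\zeta)c\lambda^{-1/4}+2\log^3i=O(i^{1/3}),\qquad\lambda\in Z\setminus X. \tag{19}$$

We now use the Remez inequality [14]. It states that a polynomial of degree at most $i$, bounded by 1 on a subset of an interval of relative measure $1-s\ge1/2$, is bounded by $\exp(Ci\sqrt s)$ on the whole interval. Applied to each component of $\Sigma$, it gives

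$$\sup_\Sigma u\le o(i). \tag{20}$$

Let $\mathcal G$ be the Green function, with pole at infinity, of the complement of $\Sigma\cap[\delta,\infty)$, and let $\omega$ be its harmonic measure at 0. We use standard properties of these objects [15]. Since $u-2i\mathcal G$ is subharmonic and bounded above,

$$-\log\varepsilon_i^2=u(0)\le2i\,\mathcal G(0)+\int u\,d\omega. \tag{21}$$

The harmonic measure at 0 of the smaller domain $\mathbb C\setminus[\delta,\infty)$ is

$$d\omega_*=\frac{\sqrt\delta\,d\lambda}{\pi\lambda\sqrt{\lambda-\delta}},\qquad\text{with}\quad\int\lambda^{-1/4}d\omega_*=\gamma\delta^{-1/4}.$$

By monotonicity in the domain, $\omega\ge\omega_*$ on $[\delta,\lambda_0]$. Also $\omega_*((\lambda_0,\infty))=O(\sqrt\delta)$ and $\omega_*(X)=O(\sqrt{i^{-7}/\delta})=O(\sqrt\delta)$. Thus $\omega$ is the sum of the restriction of $\omega_*$ to $[\delta,\lambda_0]\setminus X$ and a positive measure on $\Sigma$ of mass $O(\sqrt\delta)$. Using Eq. (19) for the first part and Eq. (20) for the second, we get

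$$\int u\,d\omega\le(1+\zeta)\gamma c\,\delta^{-1/4}+2\log^3i+o(i\sqrt\delta). \tag{22}$$

If $\Sigma=[0,\Lambda]$, then $\mathcal G(0)=2\,\mathrm{artanh}\sqrt{\delta/\Lambda}$. If $\Sigma$ has two components, take $T$ from Eq. (18) with $\eta'=\eta$, and put $\Lambda=16\eta/(16+\eta)$. The set $T^{-1}([T(\delta),\Lambda])$ is contained in $\Sigma\cap[\delta,\infty)$. Its Green function is half that of $[T(\delta),\Lambda]$ composed with $T$, so that $\mathcal G(0)\le\mathrm{artanh}\sqrt{T(\delta)/\Lambda}$.

In all cases $2\mathcal G(0)\le(\sigma+o(1))\sqrt\delta$. Eqs. (13), (21) and (22) now give

$$-\log\varepsilon_i^2\le\left((1+2\zeta)^2+o(1)\right)\Phi_\sigma(i)$$

with high probability. As $\zeta$ is arbitrary, both (i) and (ii) follow. QED.

## 5. Choice of B

Let $i_B(\varepsilon)$ be the first $i$ for which $\|r_i-\bar r\|\le\varepsilon\|r_0-\bar r\|$, and put

$$i_*=\begin{cases}\dfrac{32}{27\gamma^2c^2}\log^3\dfrac1\varepsilon,&\varepsilon\ge N^{-3\gamma/4},\\[3mm]\dfrac{\log^2N}{c^2}\left(2\log\dfrac1\varepsilon-\gamma\log N\right),&\varepsilon\le N^{-3\gamma/4}.\end{cases} \tag{23}$$

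**Theorem 2.**

Assume (a)–(d), and let $\varepsilon=\varepsilon(N)\to0$ with $\log(1/\varepsilon)\le(\log N)^{O(1)}$. Then, in probability,

$$\frac{i_{B_1}(\varepsilon)}{i_*}\longrightarrow1,\qquad\frac{i_{B_0}(\varepsilon)}{i_{B_1}(\varepsilon)}\longrightarrow g(\alpha). \tag{24}$$

For every local $B$ and every $\zeta>0$, we have $i_B(\varepsilon)\ge(1-\zeta)i_*$ with high probability.

**Proof**

By Eq. (13), the inequality $\Phi_\sigma(i)\ge2\log(1/\varepsilon)$ holds if and only if

$$\sigma i\ge c^{-2}\max_{0<y\le\log N}y^2\left(2\log\frac1\varepsilon-\gamma y\right)=i_* .$$

We have $i_*\to\infty$ and $i_*\le(\log N)^{O(1)}$. Apply Theorem 1 at the integers nearest to $(1\pm\zeta)i_*/\sigma$. By Eq. (14), the values of $\Phi_\sigma$ there lie above and below $2\log(1/\varepsilon)$ by fixed factors. The assertions follow because $\|r_i-\bar r\|$ is nonincreasing. QED.

Thus, to leading order, the count for $B_1$ does not depend on $\alpha$. Nor does it depend on $N$ as long as $\varepsilon\ge N^{-3\gamma/4}$, where $3\gamma/4=0.572\ldots$. No rule of the form (5) improves on it, however large the fixed range $d$ may be.

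It is instructive to compare the condition numbers. By Lemmas 1, 2 and 4, we have $\lambda_1/\delta_N\to1$ in probability for both $B_0$ and $B_1$. By Lemmas 3 and 4, $\lambda_N\to16+\eta$ for $B_0$, while $\lambda_N\le18$ for $B_1$. The usual estimate by the square root of the condition number would therefore suggest a gain of at least

$$g_{\rm cond}(\alpha)=\sqrt{(16+\alpha^{-2})/18},$$

which is unbounded as $\alpha\to0$. The true gain (3) is always less than 2. For $\alpha<1/4$, the scaling merges two bands of equal length into one, and CG loses only a factor less than 2 by treating both bands.

## 6. Comparison with Numerical Results

Table 1 lists the two predictions together with the ratios of the iteration counts reported in [1].

Table 1. Gain of $B_1$ over $B_0$.

| $\alpha$ | 0.005 | 0.05 | 0.1 | 0.2 |
|---|---|---|---|---|
| $g_{\rm cond}(\alpha)$ | 47.1 | 4.81 | 2.54 | 1.51 |
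| $g(\alpha)$, Eq. (3) | 2.00 | 1.96 | 1.86 | 1.56 |
| Ref. [1], $N=201$ | 1.92 | 1.92 | 1.83 | 1.33 |
| Ref. [1], $N=2001$ | 1.92 | 1.92 | 1.69 | 1.27 |

The fit points in [1] are not stated to be random, and the stopping criterion there is different. The table is therefore an illustration and not a test of Theorem 2. It shows the same saturation near 2 for small $\alpha$.

## 7. Conclusion

For the curve fitting problem under assumptions (a)–(d), and for tolerances in the range of Theorem 2, we have determined the number of iterations of CR-LS(k) with its leading constant. This gives the exact asymptotic gain of the mapping matrix of Zhang and Oyanagi, and shows that their choice is optimal among local diagonal scalings with a reflection-symmetric rule. The limits are taken with $\alpha$ and $\rho$ fixed. Rounding errors, and non-diagonal choices such as incomplete Cholesky decomposition, are not covered.
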